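# Optimal WGANs over the full class of Lipschitz generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Wasserstein GAN with a univariate latent space and a $K$-Lipschitz generator. Stéphanovitch, Tanielian, Cadre, Klutchnikoff and Biau built a candidate optimum from a shortest walk through the $n$ observations for the squared Euclidean distance. It exists when $K$ reaches a threshold $\underline K$. They proved it optimal within a restricted class, and asked whether it is optimal among all $K$-Lipschitz functions. We answer this question. The candidate is optimal over the full class as soon as $K$ also exceeds $30n$ times the covering radius of the sample, in every output dimension, and for generic samples we find all minimizers. Some additional condition is necessary: $K\geqslant 30\sqrt n\,\underline K$ always suffices, while $K\geqslant \sqrt n\,\underline K/23$ does not, even in the plane. For large samples from a positive continuous density on a convex body, a constant multiple of $\underline K$ suffices. On cubes and balls of high dimension, $\underline K$ itself does.

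## 1. Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) produce new data by applying a learned function to a simple random input. In their Wasserstein version (WGANs; Arjovsky et al., 2017), this function is fitted to the sample in the $1$-Wasserstein distance. To understand what such a model generates, and how much it memorizes, one would like to know the best fit exactly.

Let $\mathscr X=\{X_1,\dots,X_n\}$ consist of $n\geqslant2$ distinct points of $\mathbb R^d$, with empirical measure $\mu_n$. Let $U$ be uniform on $[0,1]$, let $\mathrm{Lip}_K$ be the set of $K$-Lipschitz functions $G:[0,1]\to\mathbb R^d$, and write $G_{\sharp U}$ for the law of $G(U)$. The WGAN problem is
$$\mathscr W_K=\inf_{G\in \mathrm{Lip}_K}W_1(G_{\sharp U},\mu_n).$$
The infimum is attained (Stéphanovitch et al., 2024, Section 2).

A *walk* is a finite sequence $\sigma=(x_0,\dots,x_k)$ in $\mathscr X$. It is *covering* if it contains every point of $\mathscr X$. Set
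$$Q(\sigma)=\sum_{j=1}^k\|x_j-x_{j-1}\|^2,\qquad T_n=\min_{\sigma\text{ covering}}Q(\sigma).$$
An *optimal walk* is a minimizer with no two consecutive terms equal. Let $D_x(\sigma)$ be half the total Euclidean length of the steps having $x$ as an endpoint, and put
$$K_\sigma=n\max_{x\in\mathscr X}D_x(\sigma),\qquad \underline K=\min_{\sigma\text{ optimal}}K_\sigma .$$

We say that $G$ *follows* $\sigma$ if it runs through the segments $[x_{j-1},x_j]$ in order at speed $K$, and otherwise rests at the terms of $\sigma$, for a total time $1/n-D_x(\sigma)/K$ at each $x$. For an optimal $\sigma$, such a function exists exactly when $K\geqslant K_\sigma$. Transporting each half-segment to its endpoint then gives $W_1(G_{\sharp U},\mu_n)\leqslant T_n/(4K)$.

This construction is due to Stéphanovitch et al. (2024, Section 5). Their main theorem states that, for $K\geqslant K_\sigma$, the value $T_n/(4K)$ is the infimum over a subclass of $\mathrm{Lip}_K$. A function in that subclass has a nonatomic law and passes through the center of a weighted Voronoi cell every time it enters the cell. They treat the full class when $d=1$. For $d>1$, they leave open whether
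$$\mathscr W_K=\frac{T_n}{4K}.\tag{1}$$

Other theoretical work on these models concerns statistical consistency (Biau et al., 2021), lower bounds on the distance to $\mu_n$ for left-invertible generators (Vardanyan et al., 2024), or the geometry of the latent space (Issenhuth et al., 2023). The result closest to (1) comes from computational geometry. Cohen et al. (2015) studied the length $\int\operatorname{dist}(\gamma,\mathscr X)\|\gamma'\|$ of a curve $\gamma$. Chu et al. (2020) proved that its infimum over curves joining two sample points is one quarter of the least value of $Q$ over walks joining them. This yields the lower bound in (1) for generators that visit every observation. The difficulty lies with generators that miss some observations, and these can in fact do better.

Our results involve the quantity
$$R_n=\min\Big(\max_{z\in\operatorname{conv}\mathscr X}\operatorname{dist}(z,\mathscr X),\ \sqrt{T_n/2}\Big).$$
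They are organized as follows.

1. In Section 2, we show that sampling a curve at suitable Poisson times produces a walk whose expected value of $Q$ is controlled by the transport cost.
2. In Section 3, we prove (1) for $K\geqslant\max(\underline K,30nR_n)$, with no restriction on the generator (Theorem 4). We also describe the minimizers (Theorem 6).
3. We then show that the open problem, as posed, has a negative answer. In the worst case, $\underline K$ must be multiplied by a factor of order exactly $\sqrt n$ (Theorem 7).
4. In Section 4, we prove that this factor is bounded for large random samples, and equal to one on cubes and balls of high dimension (Theorem 8).

Theorem 4 is proved in the main text, and Theorems 6, 7 and 8 in the Appendix.

## 2. A general result on Poisson sampling of curves

A *labelled curve* is a $1$-Lipschitz map $\gamma$ from a compact interval to $\mathbb R^d$, together with a Borel map $Y$ from that interval to $\mathscr X$. We write $c(t)=\|\gamma(t)-Y(t)\|$. The *cost* of the curve is $\int c$. The *occupation time* of $x\in\mathscr X$ is $|\{Y=x\}|$, where $|\cdot|$ is Lebesgue measure.

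**Lemma 1.** *Let $G\in\mathrm{Lip}_K$ and $\gamma(t)=G(t/K)$ for $t\in[0,K]$. Then $KW_1(G_{\sharp U},\mu_n)$ is the minimum cost of a labelling of $\gamma$ whose occupation times all equal $K/n$.*

*Proof.* Each such labelling defines a coupling. Conversely, take an optimal coupling, and let $p_x(t)$ be the conditional probability that its second coordinate is $x$ given that the first is $\gamma(t)$. By the theorem of Dvoretzky et al. (1951), for any finite family of integrable functions $f$ on $[0,K]$, there is a Borel partition $(A_x)$ with $\int_{A_x}f=\int p_xf$ for all $x$ and $f$. Apply this to the functions $1$ and $\|\gamma-y\|$, $y\in\mathscr X$, and set $Y=x$ on $A_x$. ∎

Next, let $Z:\mathbb R\to\mathbb R^d$ be bounded, Borel, and constant near each of $\pm\infty$. Let $(s_j)$ be the ordered points of a Poisson process of rate one. For $g$ locally absolutely continuous, define
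$$\mathscr E(Z)=\mathbb E\sum_j\|Z(s_{j+1})-Z(s_j)\|^2,\qquad \mathscr A(g,Z)=2\int_{\mathbb R}\big(\|g-Z\|^2+\|g'\|^2\big).$$
Finally, let $g_Z$ be the convolution of $Z$ with $\frac12e^{-|s|}$.

**Lemma 2.** *If $\mathscr A(g,Z)<\infty$, then*
$$\mathscr A(g,Z)=\mathscr E(Z)+2\int_{\mathbb R}\big(\|g-g_Z\|^2+\|g'-g_Z'\|^2\big).$$

*Proof.* We have $g_Z''=g_Z-Z$ almost everywhere, and both $g_Z-Z$ and $g_Z'$ decay exponentially. When $\mathscr A(\cdot,Z)$ is expanded around $g_Z$, the cross term therefore vanishes by integration by parts. A second integration by parts and a symmetrization give
$$\mathscr A(g_Z,Z)=2\int\langle Z,Z-g_Z\rangle=\iint_{s<s'}e^{-(s'-s)}\|Z(s')-Z(s)\|^2\,ds\,ds'.$$
Pairs of consecutive Poisson points have intensity $e^{-(s'-s)}\,ds\,ds'$, so the last integral is $\mathscr E(Z)$. ∎

Suppose now that $(\gamma,Y)$ is a labelled curve with $\inf c>0$. Its *Poisson walk* is the sequence, possibly empty, of the values of $Y$ at the ordered points of a Poisson process of intensity $dt/c(t)$.

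**Proposition 3.** *Let $\omega$ be the Poisson walk of a labelled curve on $[a,b]$ with $\inf c>0$. For all $p,q\in\mathscr X$,*
$$\mathbb E\,Q(p,\omega,q)\leqslant4\int_a^bc+2\|\gamma(a)-p\|^2+2\|\gamma(b)-q\|^2,$$
$$\mathbb E\,Q(p,\omega)\leqslant4\int_a^bc+2\|\gamma(a)-p\|^2.$$

*Proof.* We use the classical change of time between a weighted length and an action (see, e.g., Monteil and Santambrogio, 2018). Setting $ds=dt/c(t)$ turns $(\gamma,Y)$ into a pair $(g,Z)$ on an interval $[0,H]$, with $\|g'\|\leqslant\|g-Z\|$. The Poisson process now has rate one, and $[0,H]$ contributes at most $4\int_a^b c$ to $\mathscr A(g,Z)$.

For $s<0$, put $Z(s)=p$ and $g(s)=p+e^s(\gamma(a)-p)$. This contributes $2\|\gamma(a)-p\|^2$. Extend in the same way towards $q$ for $s>H$. Then $\mathscr E(Z)=\mathbb E\,Q(p,\omega,q)$, and Lemma 2 gives the first bound.

For the second, apply the first with $q=p$ to the curve run forward and then backward. Each of the two halves contributes at least $\mathbb E\,Q(p,\omega)$ to the left-hand side. ∎

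## 3. Finite sample analysis over the full Lipschitz class

### 3.1 Optimality

**Theorem 4.** *If $K\geqslant30nR_n$, then $W_1(G_{\sharp U},\mu_n)\geqslant T_n/(4K)$ for every $G\in\mathrm{Lip}_K$. Consequently,*
$$\mathscr W_K=\frac{T_n}{4K}\qquad\text{for all }K\geqslant\max(\underline K,\,30nR_n),$$
*and every function following an optimal walk is then a minimizer. This holds in particular for $K\geqslant30\sqrt n\,\underline K$.*

For the last assertion, take an optimal $\sigma$ with $K_\sigma=\underline K$. Then $T_n\leqslant\frac12\sum_x(2D_x(\sigma))^2\leqslant2\underline K^2/n$, so $nR_n\leqslant\sqrt n\,\underline K$. By Lemma 1, the rest of the theorem follows from the next statement.

**Proposition 5.** *A labelled curve whose occupation times are all at least $30R_n$ has cost at least $T_n/4$.*

The Poisson walk has the right cost, but it need not be covering. We therefore cut the curve into pieces and couple their Poisson walks so that each point appears several times. Some of the pieces are detours, and the saving made by skipping them pays for the points that are lost.

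*Proof.* Let the curve be defined on $[0,L]$ and have cost $C$. Write $R=R_n$, $A_x=\{Y=x\}$ and $\rho(t)=\operatorname{dist}(\gamma(t),\mathscr X)\leqslant c(t)$.

**Step 1: reductions.** We may assume that
$$\rho\leqslant R,\ \text{ and the graph on }\mathscr X\text{ joining points at distance at most }2R\text{ is connected.}\tag{2}$$
Indeed, suppose first that $R$ is the covering radius of $\operatorname{conv}\mathscr X$. Projecting $\gamma$ onto this convex set does not increase the cost and gives $\rho\leqslant R$. The graph is connected because the closed balls $B(x,R)$, $x\in\mathscr X$, cover the connected set $\operatorname{conv}\mathscr X$.

Suppose next that $R=\sqrt{T_n/2}$. The steps of an optimal walk have length at most $\sqrt{T_n}\leqslant2R$, so the graph is connected. If the $1$-Lipschitz function $\rho$ exceeds $R$ somewhere, then, as $L\geqslant 2R$, we have $C\geqslant R^2/2=T_n/4$ and are done.

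Now let $\mathscr F$ be the set of $x$ such that $\int_{A_x}(c-R)_+\geqslant2R^2$. On each $A_x$ with $x\in\mathscr F$, replace the label by a sample point nearest to $\gamma(t)$. This lowers the cost by at least $2R^2\,\#\mathscr F$. Then identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$ and replace $\gamma$ by $(\gamma,\varepsilon)$.

From now on, $\gamma$, $Y$ and $c$ refer to the modified curve, while the sets $A_x$ are unchanged. We have
$$c\geqslant\varepsilon,\qquad\int_0^Lc\leqslant C-2R^2\,\#\mathscr F+\varepsilon L.\tag{3}$$
If $\varepsilon>0$ is small enough, then for every $x\notin\mathscr F$,
$$Y=x\text{ on }A_x,\qquad|A_x|\geqslant30R,\qquad\int_{A_x}(c-R)_+<2R^2.\tag{4}$$

**Step 2: cutting the curve.** Call $[s,t]$ a *detour* with center $v\in\mathscr X$ if
$$\int_s^tc\geqslant\|\gamma(s)-v\|^2+\|\gamma(t)-v\|^2.$$
This condition is closed, and every detour has length at least $2\varepsilon^2/\sup c$. Set $t_0=0$. As long as $[t_{k-1},L]$ contains a detour, choose one, $I_k=[s_k,t_k]$ with center $v_k$, whose right endpoint is smallest. The procedure stops after some number $N\geqslant0$ of steps.

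Put $s_{N+1}=L$ and $J_k=[t_k,s_{k+1}]$ for $0\leqslant k\leqslant N$. The intervals $I_k$ and $J_k$ are called *pieces*. By minimality and continuity, whenever $s\leqslant t$ lie in the same piece,
$$\int_s^tc\leqslant\|\gamma(s)-x\|^2+\|\gamma(t)-x\|^2\qquad\text{for all }x\in\mathscr X.\tag{5}$$

The Poisson walk of a piece $P$ contains $x$ with probability
$$\pi_{P,x}=1-\exp\Big(-\int_{P\cap\{Y=x\}}\frac{dt}{c(t)}\Big).$$
We claim that
$$\sum_P\pi_{P,x}\geqslant5\qquad\text{for all }x\notin\mathscr F.\tag{6}$$
Fix $x\notin\mathscr F$ and a piece $P$. For $a>0$, let $E_a=P\cap A_x\cap\{c\leqslant a\}$ and $F(a)=\int_{E_a}c$. Applying (5) between the infimum and supremum of $E_a$ gives $F(a)\leqslant2a^2$. Since $1/c=1/a+\int_c^au^{-2}du$, Fubini's theorem yields
$$|E_a|=\frac{F(a)}a+\int_0^a\frac{F(u)}{u^2}\,du\leqslant4a.$$
By concavity of $1-e^{-u}$ on $[0,4]$,
$$\pi_{P,x}\geqslant1-e^{-|E_a|/a}\geqslant\frac{1-e^{-4}}4\,\frac{|E_a|}a\geqslant\frac{|E_a|}{4.1\,a}.$$
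If (6) failed for $x$, summing over $P$ would give $|A_x\cap\{c\leqslant a\}|\leqslant20.5\,a$ for all $a>0$. Hence
$$\int_{A_x}(c-R)_+=\int_R^\infty|A_x\cap\{c>a\}|\,da\geqslant\int_R^\infty(30R-20.5\,a)_+\,da=\frac{(9.5R)^2}{41}>2R^2.$$
This contradicts (4), and (6) is proved.

**Step 3: coupling the Poisson walks.** We use the systematic sampling scheme of Madow (1949), independently for each $x\in\mathscr X$. Lay half-open intervals of lengths $\pi_{P,x}$ end to end, one for each piece. Draw $\xi_x$ uniformly in $[0,1)$, and call $(P,x)$ *active* if its interval meets $\xi_x+\mathbb Z$. This event has probability $\pi_{P,x}$.

If $(P,x)$ is active, put on $P\cap\{Y=x\}$ a Poisson process of intensity $dt/c$ conditioned to be nonempty. Otherwise put no point there. For fixed $P$, these are independent Poisson processes as $x$ varies. Their superposition thus defines a Poisson walk $\omega_P$ of $P$. By (6), every $x\notin\mathscr F$ occurs in at least five of the walks $\omega_P$.

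Define the *trunk*
$$\sigma_0=(\omega_{J_0},v_1,\omega_{J_1},v_2,\dots,v_N,\omega_{J_N}).$$
If $N=0$, then (6) forces $\mathscr F=\mathscr X$, and we take instead any single sample point for $\sigma_0$. For $1\leqslant k\leqslant N$, the *branch* $\sigma_k$ consists of $v_k$ followed by $\omega_{I_k}$, read from the endpoint of $I_k$ at which $\gamma$ is nearer to $v_k$. Proposition 3 and the definition of a detour give
$$\mathbb E\,Q(\sigma_0)\leqslant4\sum_{k=0}^N\int_{J_k}c+2\sum_{k=1}^N\int_{I_k}c,\qquad\mathbb E\,Q(\sigma_k)\leqslant5\int_{I_k}c\quad(k\geqslant1).$$
These bounds use only the law of each $\omega_P$ separately. Therefore
$$\mathbb E\Big[Q(\sigma_0)+\frac25\sum_{k=1}^NQ(\sigma_k)\Big]\leqslant4\int_0^Lc.\tag{7}$$

**Step 4: completing the trunk.** Fix an outcome. Let $V_0$ be the set of points of the trunk, and $V_1$ the set of other points that lie on at least five branches. Then $\mathscr X\setminus\mathscr F\subseteq V_0\cup V_1$.

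Let $\delta(x,y)$ be the least value of $Q$ over walks from $x$ to $y$, which is a metric on $\mathscr X$. Delete from each branch the terms outside $V_0\cup V_1$. The $\delta$-length of the $k$-th shortened branch is at most $Q(\sigma_k)$.

For $u>0$, join two points of $V_0\cup V_1$ when their $\delta$-distance is at most $u$. Let $\nu(u)$ be the number of components that do not meet $V_0$. Branches start in $V_0$, so each such component is entered by at least five shortened branches, each time by a step of $\delta$-length greater than $u$. There are thus at least $5\nu(u)$ such steps. Integrating over $u$,
$$\int_0^\infty\nu(u)\,du\leqslant\frac15\sum_{k=1}^NQ(\sigma_k).$$
The algorithm of Kruskal (1956), with $V_0$ contracted to one vertex, gives a forest that connects $V_1$ to $V_0$ and has exactly $\nu(u)$ edges of $\delta$-length greater than $u$. Its $\delta$-length is the integral above. Traversing each of its edges twice extends the trunk to a walk containing $V_0\cup V_1$, at an extra cost of at most $\frac25\sum_{k\geqslant1}Q(\sigma_k)$.

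The points still missing belong to $\mathscr F$. By (2), they can be added one at a time by round trips, each costing at most $8R^2$. Hence
$$T_n\leqslant Q(\sigma_0)+\frac25\sum_{k=1}^NQ(\sigma_k)+8R^2\,\#\mathscr F.$$
Taking expectations and using (7) and (3), we obtain $T_n\leqslant4C+4\varepsilon L$. Let $\varepsilon\to0$. ∎

### 3.2 The set of minimizers

**Theorem 6.** *Assume that $K>30nR_n$ and that no three sample points form a right triangle.*

1. *If $K\geqslant\underline K$, the minimizers in $\mathrm{Lip}_K$ are exactly the functions that follow an optimal walk.*
2. *If $K<\underline K$, then $\mathscr W_K>T_n/(4K)$.*

*For an i.i.d. sample from a density, the assumption on triangles holds almost surely, and in case 1 all minimizers almost surely generate the same distribution.*

In case 1, the optimal WGAN reproduces each observation $x$ with probability $1/n-D_x(\sigma)/K$. The rest of its mass is spread along the steps of $\sigma$, with linear density $1/K$ per traversal.

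### 3.3 The condition $K\geqslant\underline K$ is not sufficient

**Theorem 7.** *Let $d\geqslant2$ and $n\geqslant529$. There exist $K>0$ and a nonempty open set of samples in $(\mathbb R^d)^n$ on which $\mathscr W_K<T_n/(4K)$, although*
$$K>\frac{nR_n}5\qquad\text{and}\qquad K>\frac{\sqrt n}{23}\,K_\sigma\geqslant K_\sigma\quad\text{for every optimal walk }\sigma.$$

Thus both sufficient conditions in Theorem 4 are optimal in the worst case, up to absolute constants. Since the set of samples is open, the failure is not caused by a degeneracy.

In these examples, a second walk is almost optimal and makes an acute turn at the end of a long step. The generator gains by rounding this corner, and never visits the observation located there.

## 4. Asymptotic analysis

Let $d\geqslant2$, and let $X_1,X_2,\dots$ be i.i.d. with law $\mu$. Assume that the support of $\mu$ is a convex body $S$, on which $\mu$ has a continuous positive density. With $\lambda_d$ the Lebesgue measure, set
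$$\theta=\liminf_{r\to0}\inf_{z\in S}\Big(\frac{\lambda_d(S\cap B(z,r))}{\lambda_d(B(z,r))}\Big)^{1/d},\qquad\kappa=\frac{\theta\,\max(d-5,1/2)}{(d+2)^{1/d}}.$$
By convexity, $\theta>0$. It equals $1/2$ for a cube and $2^{-1/d}$ for a ball.

**Theorem 8.** *Almost surely, $\liminf_{n\to\infty}\underline K/(nR_n)\geqslant\kappa$. Hence, almost surely, for all $n$ large enough:*

1. *Identity (1) holds, with a unique optimal distribution, for all $K\geqslant\max(1,31/\kappa)\,\underline K$.*
2. *If $\kappa>30$, the same is true for all $K\geqslant\underline K$, and (1) fails on the nonempty interval $30nR_n<K<\underline K$.*

*The condition $\kappa>30$ holds for balls when $d\geqslant40$ and for cubes when $d\geqslant70$.*

In case 2, the statement proposed by Stéphanovitch et al. (2024) is therefore true for large samples, with exactly their threshold. This relies on the constant in Theorem 4 being independent of $d$.

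## 5. Conclusion

Shortest walks for the squared distance describe optimal WGANs over the whole Lipschitz class once $K\geqslant\max(\underline K,30nR_n)$. The second term cannot be removed for general samples, but it is eventually inactive for random samples on high-dimensional cubes and balls. We have not determined the best constant in place of $30$, nor whether $K\geqslant\underline K$ suffices for large random samples in low dimension.

## Appendix A. Proof of Theorem 6

We show that any $G\in\mathrm{Lip}_K$ with $W_1(G_{\sharp U},\mu_n)=T_n/(4K)$ follows an optimal walk. Together with Theorem 4 and the existence of minimizers, this gives statements 1 and 2.

Let $(\gamma,Y)$ be given by Lemma 1. Its cost is $T_n/4$ and its occupation times exceed $30R_n$. By Proposition 5:

$(\ast)$ *A modification of the labelled curve that changes the occupation times by a small enough amount cannot lower the cost.*

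Write $\rho=\operatorname{dist}(\gamma,\mathscr X)$. Property $(\ast)$ has three immediate consequences.

- Almost every label is a nearest sample point, since otherwise we could relabel a small set. We may assume that every label is.
- Both ends of $\gamma$ lie in $\mathscr X$, since otherwise we could trim the curve slightly.
- The speed is $1$ almost everywhere on $\{\rho>0\}$, since otherwise we could reparametrize a short arc by its length.

Consider an *excursion*, that is, a component of $\{\rho>0\}$. It leads from some $p\in\mathscr X$ to some $q\in\mathscr X$. Since $\rho$ is Lipschitz and vanishes at its ends, the change of time $ds=dt/\rho$ maps it onto $\mathbb R$. We obtain a pair $(g,Z)$ with $Z=p$ near $-\infty$, $Z=q$ near $+\infty$, and $\|g'\|=\|g-Z\|$ almost everywhere. The excursion costs $\mathscr A(g,Z)/4$.

Conversely, let $\tilde g$ be an absolutely continuous path of finite length from $p$ to $q$, with labels $\tilde Z$. Parametrized by arc length, it can replace the excursion. Its cost and occupation times are
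$$\int\|\tilde g-\tilde Z\|\,\|\tilde g'\|\leqslant\frac14\mathscr A(\tilde g,\tilde Z)\qquad\text{and}\qquad\int_{\{\tilde Z=x\}}\|\tilde g'\|.\tag{8}$$
Take $\tilde Z=Z$ and $\tilde g=(1-\varepsilon)g+\varepsilon g_Z$ with $\varepsilon$ small. Lemma 2 and $(\ast)$ give $g=g_Z$. In particular, $g'$ is Lipschitz, $Z=g-g''$ almost everywhere, and the excursion costs $\mathscr E(Z)/4$.

On the set where $g$ lies in the bisecting hyperplane of two sample points $x$ and $y$, the vectors $g'$ and $g''$ are almost everywhere parallel to that hyperplane. So $Z=g-g''$ lies in it too, and equals neither $x$ nor $y$. It follows that the open set where $g$ has a unique nearest sample point has full measure. The label $Z$ is constant on each of its components.

Suppose this set has bounded components. Enumerate them as $O_1,O_2,\dots$, starting from any one of them. Their lengths $h_j$ are summable. Change $h_1,\dots,h_m$ slightly, translating the rest of $Z$ accordingly, and call the result $\tilde Z$. As the changes tend to zero, $\tilde Z-Z$ and $g_{\tilde Z}'-g_Z'$ tend to zero in $L^1$. The occupation times (8) of $(g_{\tilde Z},\tilde Z)$ therefore converge to those of $(g,Z)$. By $(\ast)$, $\mathscr E(\tilde Z)\geqslant\mathscr E(Z)$ for all small changes.

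The sum defining $\mathscr E$ depends on the Poisson points in $O_j$ only through whether there is at least one. Thus $\mathscr E(\tilde Z)$ is a polynomial in the variables $1-e^{-h_j}$, $j\leqslant m$, and is affine in each of them. It is therefore harmonic. Having an interior local minimum, it is constant.

Compare its values at $(0,\dots,0)$ and $(1,0,\dots,0)$, and let $m$ increase to the number of components, possibly infinite. Since $\sum_{j>m}h_j\to0$, the label $x$ of $O_1$ satisfies
$$\|p-q\|^2=\|p-x\|^2+\|x-q\|^2.$$
There is no right triangle, so $x\in\{p,q\}$.

In all cases, then, $Z\in\{p,q\}$ almost everywhere, and $g=g_Z$ takes its values in $[p,q]$. Its derivative is continuous, with norm $\operatorname{dist}(g,\mathscr X)>0$. Hence $p\neq q$, and the excursion runs monotonically along $[p,q]$, each half being labelled by its endpoint. It costs $\|p-q\|^2/4$.

There are consequently finitely many excursions, and between them $\gamma$ rests at sample points. They form a walk $\sigma$ with $Q(\sigma)=T_n$, which is covering because every label is used. As all occupation times equal $K/n$, the function $G$ follows $\sigma$.

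Finally, for a sample from a density, right triangles have probability zero. The polynomials $\|x_i-x_j\|^2$, $i<j$, are linearly independent. So, almost surely, any two walks with the same value of $Q$ use each unordered pair equally often. These multiplicities determine the law of a function following the walk. ∎

## Appendix B. Proof of Theorem 7

**The configuration.** Let $\ell=\lfloor\sqrt{n/5}\rfloor\geqslant10$, $m=\ell^2-1$, and $t=n-4\ell^2+\ell+2\geqslant m+4$. In a plane of $\mathbb R^d$, take the point $v=(-2,0)$ and the integer points of the segments
$$[0,m+t]\times\{0\},\qquad\{m\}\times[0,m],\qquad[0,m]\times\{m\},\qquad\{0\}\times[\ell,m].$$
This gives $4m+t+2-\ell=n$ points. They form a square with a gap between $a=(0,0)$ and $b=(0,\ell)$, a spur $av$, and a tail of length $t$ starting at $(m,0)$.

Let $H$ be the graph joining consecutive points on each of the four lines, with squared lengths as weights. All weights are $1$, except for $av$ (weight $4$) and $ab$ (weight $\ell^2$). Its path metric satisfies
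$$d_H(x,y)\leqslant\|x-y\|^2.\tag{9}$$
For points on one line this is clear. For points on perpendicular lines it follows from Pythagoras' theorem, since the four corners are sample points. For points on parallel lines, with integer offset $k\geqslant0$, we have $d_H\leqslant3m+k+2<m^2+k^2$.

The same argument shows that distinct points can give equality in (9) only if they are adjacent in $H$, or are neighbors of a common corner on perpendicular lines. Call such pairs *admissible*. By (9), $T_n$ is the least weight of a covering walk in $H$, and optimal walks use only admissible pairs.

**The value of $T_n$.** Removing $ab$ leaves a tree with three arms, of weights $m+4$, $3m-\ell$ and $t$. The first is the lightest. Let $W=n+2$ be their sum. The best covering walk of a tree costs twice its weight minus its diameter, which here is $W+m+4$.

A covering walk in $H$ that uses $ab$ contains a spanning tree through $ab$, of weight $W-1+\ell^2=W+m$. If it repeats $av$, or repeats every edge of the tail, it costs at least $4$ more. Otherwise, one of its ends is $v$ and the other is in the tail. By parity, on one of the two arcs of the cycle from $a$ to $(m,0)$, every edge is then used an even number of times. By connectedness, at most one edge of that arc is unused, so at least $m-1\geqslant4$ edges are repeated. Therefore
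$$T_n=W+m+4<2n.$$

**A better generator.** Let $\sigma'$ start at the tip of the tail, go to $(m,0)$, and run along the right, top and left sides to $b$. It then jumps to $v$ and runs along the bottom to $(m-1,0)$. This walk is covering, and
$$Q(\sigma')=W-1+(\ell^2+4)=T_n.$$
With $E=\|b-v\|>\ell$, we have $D_v(\sigma')=(E+2)/2$ and $D_x(\sigma')\leqslant(E+1)/2$ for $x\neq v$. Traverse $\sigma'$ at unit speed, labelling each half-segment by its endpoint. The cost is $T_n/4$.

The angle $\alpha$ of $\sigma'$ at $v$ is acute. We round it using the classical fact that $z\mapsto z^2/2$ flattens the metric $|z|\,|dz|$. In a complex coordinate centered at $v$, replace the path $re^{i\alpha}\to0\to r$ by the arc
$$z(u)=r\big((1-u)e^{2i\alpha}+u\big)^{1/2},\qquad0\leqslant u\leqslant1,$$
labelled by $v$ and run at unit speed. Its cost is $\int|z|\,|dz|=r^2\sin\alpha$, whereas the removed path costs $r^2$.

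The arc has length $O(r)$. For small $r$, the occupation time $M$ of $v$ therefore still exceeds $(E+1)/2$. Every other sample point is visited, so we can pause there, at no cost, until its occupation time is also $M$. With $K=nM$, Lemma 1 gives
$$\mathscr W_K<\frac{T_n}{4K},\qquad K>\frac{n(\ell+1)}2>\frac{n^{3/2}}{\sqrt{20}}.\tag{10}$$
For this fixed $K$, both (10) and $T_n<2n$ persist under small perturbations of the sample. In particular $R_n<\sqrt n$, so $K>nR_n/5$.

**Making all optimal walks use short steps.** Move $b$ to $(0,\ell+\varepsilon)$. Only finitely many walks without consecutive repetitions have cost below a given bound. So, for small $\varepsilon$, every optimal walk of the new sample was optimal before the move.

Call *long* the three admissible pairs joining $b$ to $a$, $v$ and $(1,0)$. The squared length of each increases by at least $2\ell\varepsilon$. The only other admissible pair that changes joins $b$ to $(0,\ell+1)$, and its squared length decreases by at most $2\varepsilon$.

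An optimal walk uses each pair at most twice. Otherwise, deleting two copies would leave a connected multigraph with the same degree parities, and hence a cheaper covering Euler trail. Since $2\ell>4$, every formerly optimal walk with a long pair becomes more expensive. The best walk of the tree becomes cheaper. Thus no optimal walk of the new sample uses a long pair.

At any point, the other admissible pairs have total length at most $2+2\sqrt2<5$. Hence $K_\sigma<5n$ for every optimal $\sigma$. By the same finiteness argument, this remains true in a neighborhood of the new sample in $(\mathbb R^d)^n$. By (10), $K/K_\sigma>\sqrt{n/500}>\sqrt n/23$. ∎

## Appendix C. Proof of Theorem 8

Statements 1 and 2 follow from the bound on the limit inferior and Theorems 4 and 6. To prove that bound, let $f_0$ be the minimum of the density on $S$, and define $r_n$ by $nf_0\lambda_d(B(0,r_n))=\log n$.

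**Upper bound on $R_n$.** Let $\bar R_n=\max_{z\in S}\operatorname{dist}(z,\mathscr X)\geqslant R_n$. Fix $\beta>1$ and $\eta>0$, and take an $\eta r_n$-net of $S$ with $O(n)$ points. The ball of radius $\beta r_n/\theta$ around a net point contains no observation with probability at most $n^{-\beta^d+o(1)}$, uniformly over the net. Hence
$$\mathbb P\big(\bar R_n>(\beta/\theta+\eta)r_n\big)\leqslant n^{1-\beta^d+o(1)}.$$
Apply the Borel–Cantelli lemma along geometric subsequences with ratio close to one. As $\bar R_n$ is nonincreasing, we obtain
$$\limsup_{n\to\infty} R_n/r_n\leqslant1/\theta\quad\text{a.s.}\tag{11}$$

**An isolated star.** Now fix $\beta,\ell\in(0,1)$ and a small $\eta>0$, and set $h=\beta(d+2)^{-1/d}r_n$. Let $p_0=0$, and let $p_1,\dots,p_{d+1}$ be the vertices of a regular simplex centered at $0$, each of norm $\ell$. Let $\Omega$ be the union of the open unit balls centered at $p_0,\dots,p_{d+1}$.

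Each of these balls contains the origin, so $\partial\Omega$ is a Lipschitz radial graph over the unit sphere. Any two points of $\partial\Omega$ are thus joined within $\partial\Omega$ by a path whose length is bounded in terms of $\ell$ and $d$.

Call $z\in S$ *good* if the following holds in the coordinates $(\,\cdot-z)/h$:

- $\Omega$ contains exactly $d+2$ observations $y_0,\dots,y_{d+1}$, and $\|y_j-p_j\|\leqslant\eta$ for each $j$;
- every point of $\partial\Omega$ is within distance $\eta$ of an observation.

Choose $\alpha\in(\beta^d,1)$ and a ball in $S$ on which the density is at most $\alpha f_0/\beta^d$. This ball contains of the order of $n/\log n$ disjoint balls $B(z,3h)$.

Replace the sample for a moment by a Poisson process of intensity $n\mu$. The centers $z$ are then good independently. Since $n\mu(z+h\Omega)\leqslant\alpha\log n$, the first condition has probability
$$e^{-n\mu(z+h\Omega)}\prod_{j=0}^{d+1}n\mu\big(B(z+hp_j,h\eta)\big)\geqslant n^{-\alpha}$$
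for large $n$. The second condition holds as soon as finitely many fixed small balls in $B(0,3)\setminus\overline\Omega$ are occupied. That event is independent of the first condition and has probability tending to one.

So no center is good with probability at most $\exp(-c_0n^{1-\alpha}/\log n)$, for some $c_0>0$. Conditioning the process to have $n$ points multiplies this bound by $O(\sqrt n)$. By the Borel–Cantelli lemma, a good point almost surely exists for all large $n$.

**Optimal walks near the star.** Work in the coordinates of a good point, and let $\sigma$ be an optimal walk. For small $\eta$, the angle $y_iy_0y_j$ is obtuse whenever $i,j\geqslant1$ are distinct. Hence $\sigma$ has no step from $y_i$ to $y_j$, since inserting $y_0$ would lower $Q$.

A *block* is a maximal string of consecutive terms of $\sigma$ in $\Omega$. Fix a block containing $y_0$. Suppose that another block is preceded by a point $w$ and followed by a point $w'$, both outside $\Omega$. The two corresponding steps meet $\partial\Omega$ at points $\zeta$ and $\zeta'$. Every $y_j$ is at distance at least $1-\eta$ from $\partial\Omega$, so these steps together cost at least
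$$(\|w-\zeta\|+\eta)^2+(\|w'-\zeta'\|+\eta)^2+2(1-2\eta)^2.$$

Remove the two steps, and reinsert the block as a round trip from $y_0$ inside the fixed block. The reinsertion adds at most $2(\ell+2\eta)^2$. Then join $w$ to $w'$ through observations within $\eta$ of a path in $\partial\Omega$ from $\zeta$ to $\zeta'$, using $O(1/\eta)$ intermediate steps of length at most $3\eta$. This costs at most
$$(\|w-\zeta\|+\eta)^2+(\|w'-\zeta'\|+\eta)^2+O(\eta).$$
The new walk is covering, and $Q$ has changed by at most $2\ell^2-2+O(\eta)$. For small $\eta$ this is negative, a contradiction.

Thus $\sigma$ has at most three blocks: the fixed one, and possibly one at each end. At most six of $y_1,\dots,y_{d+1}$ begin or end a block. Each of the others is both preceded and followed by $y_0$, so $D_{y_0}(\sigma)\geqslant(d-5)(\ell-2\eta)$. Moreover, some step joins $\Omega$ to its complement, and it has length at least $1-\eta$. In the original coordinates,
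$$\frac{\underline K}n\geqslant\beta(d+2)^{-1/d}\,r_n\max\Big((d-5)(\ell-2\eta),\frac{1-\eta}2\Big).$$
Let $\eta\to0$ and then $\beta,\ell\to1$ along sequences. Combined with (11), this gives $\liminf_{n\to\infty}\underline K/(nR_n)\geqslant\kappa$ almost surely. ∎
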